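\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Kl}{\operatorname{Kl}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PGL}{\mathrm{PGL}_2(q)}
\newcommand{\PSL}{\mathrm{PSL}_2(q)}
\newcommand{\AGL}{\mathrm{AGL}_d(2)}

\begin{document}
\title{Outlier eigenvalues of Gaussian random matrices with no privileged position:\\ a classification by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baron, Jewell, Ryder and Galla predicted the outlier eigenvalue of a large random matrix whose correlations favour no position over another. Their formula involves only correlations between elements with an index in common. We ask whether the equivalence of all positions is enough to make it true. We consider real Gaussian matrices with a fixed diagonal, scaled as in their work, whose law is invariant under a doubly transitive group of relabellings of the $N$ indices. We prove that, as $N\to\infty$, the formula (with both of its branches) gives all eigenvalues outside the usual ellipse, for every such ensemble, if and only if the group is triply transitive and is not the affine group $\AGL$. For these groups the elliptic law also holds, provided that the least eigenvalue of the covariance is at least an inverse power of $N$. The outlier result covers matrices built from at most $N$ independent variables, in which elements with no common index have root-mean-square correlation $N^{-1/2}$.
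\end{abstract}

\maketitle

The stability of a large system can often be predicted from a few statistics of its interactions \cite{may}. The variance of the matrix elements and the correlation between transpose pairs fix an ellipse that contains the bulk of the eigenvalues \cite{ellipse}, and a non-zero mean can add an outlier \cite{outlier}. Baron, Jewell, Ryder and Galla \cite{bjrg} extended this description to elements that share one index, and used a path integral to find the resulting shift of the outlier. Strong correlations of this kind can also produce a second outlier \cite{shao}.

The ensemble of Ref.~\cite{bjrg} is motivated by the principle that no position in the matrix is privileged. Elements that share no index are given one common correlation, which only makes the mean fluctuate. This is the general situation for a law that is invariant under \emph{all} relabellings of the indices \cite{ramgoolam}. However, the off-diagonal positions are already equivalent when the law is invariant under a doubly transitive group of relabellings. Correlations between elements with no common index, which make up almost all pairs, can then be strong and varied. Can they still be ignored?

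Existing results that locate the spectral edge ask for such correlations to be weak. One may assume that they decay with distance \cite{decay}, that they are $O(N^{-1-\varepsilon})$ \cite{bmp}, or that the covariance matrix of the elements has small norm \cite{bbvh}. The last condition was recently relaxed to a norm of $o(1/\log N)$, alongside a new norm bound that uses a measure $\kappa$ of commutativity \cite{fock}. None of these conditions follows from symmetry. For a particular model made from only $N$ independent variables, placed at random, the semicircle law is known \cite{bt}.

In this letter, we determine exactly which doubly transitive groups force the outlier formula for Gaussian matrices. Besides the symmetric and alternating groups there is one further family, the triply transitive groups of the projective line over a finite field. There the correlations can be far too strong for the criteria above, and their effect cancels for an arithmetic reason. For every other group we construct an ensemble that violates the formula.

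Let us specify the ensembles. As in Ref.~\cite{bjrg}, we write
\begin{align}
a_{ij}=-\delta_{ij}+\frac{\mu}{N}+z_{ij}.
\end{align}
Here the $z_{ij}$ are real, centred and jointly Gaussian, with $z_{ii}=0$. The size $N$ tends to infinity through any infinite set of integers, and for each $N$ a doubly transitive group $G_N$ of permutations of the indices is given. We set
\begin{gather}
\mathrm{Var}(z_{ij})=\frac{\sigma^2}{N},\qquad \Corr(z_{ij},z_{ji})=\Gamma,\nonumber\\
\overline{\Corr}(z_{ij},z_{ki})=\frac{\gamma}{N},\qquad
\overline{\Corr}(z_{ij},z_{ik})=\frac{r}{N},\qquad
\overline{\Corr}(z_{ji},z_{ki})=\frac{c}{N},\label{stats}
\end{gather}
where the bar is an average over distinct $i,j,k$. We call the ensemble \emph{admissible} if
\begin{enumerate}
\item[(i)] the matrices $(z_{h(i)h(j)})$ and $(z_{ij})$ have the same law for all $h\in G_N$;
\item[(ii)] the five parameters in Eq.~(\ref{stats}) have finite limits, denoted by the same letters, with $\sigma>0$;
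\item[(iii)] the variance of $N^{-1}\sum_{ij}z_{ij}$ tends to zero.
\end{enumerate}
The last condition says that $\mu$ does not fluctuate, as is also assumed in Ref.~\cite{bjrg}. No bound is placed on the individual correlations between elements with no common index.

We now describe the predicted spectrum. Let $E$ be the closed filled ellipse with centre $-1$, horizontal semi-axis $\sigma(1+\Gamma)$ and vertical semi-axis $\sigma(1-\Gamma)$. Define
\begin{align}
\lambda_\pm=-1+\theta_\pm+\frac{\Gamma\sigma^2}{\theta_\pm},\qquad
\theta_\pm=\frac{\mu\pm\sqrt{\mu^2+4\gamma\sigma^2}}{2},\label{formula}
\end{align}
and \emph{retain} $\lambda_\pm$ only if $|\theta_\pm|>\sigma$. The branch on which $\theta\to\mu$ as $\gamma\to0$ is the formula of Ref.~\cite{bjrg}. Both branches can be retained only if $|\gamma|>1$.

We say that an ensemble obeys the \emph{outlier law} if the following holds for every real $\mu$ and every sufficiently small $\delta>0$. With probability tending to one, the eigenvalues of $a$ at distance more than $\delta$ from $E$ can be matched one-to-one, counting multiplicity, with the retained values $\lambda_\pm$, each to within $\delta$.

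\medskip
\noindent\textbf{Theorem 1.} \emph{Every admissible ensemble obeys the outlier law if and only if, for all large $N$, the group $G_N$ is triply transitive and is not $\AGL$ acting on $\F_2^d$.}

\medskip
\noindent\textbf{Theorem 2.} \emph{Take an admissible ensemble for groups satisfying the condition of Theorem 1. If $|\Gamma|<1$, assume also that the covariance matrix of the off-diagonal elements has least eigenvalue at least $N^{-A}$, for some fixed $A$. Then the empirical eigenvalue distribution of $a$ converges in probability to the uniform law on $E$ (the semicircle law on the segment $E$ if $|\Gamma|=1$).}
\medskip

Under the assumptions of Theorem 2, the largest real part of an eigenvalue therefore converges to the maximum of $-1+\sigma(1+\Gamma)$ and the real parts of the retained $\lambda_\pm$. The extra assumption is met by adding independent noise of variance $N^{-A}$, with $A$ as large as one likes.

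For $N>24$, a triply transitive group is $S_N$, $A_N$, $\AGL$, or a group between $\PSL$ and $\mathrm{P\Gamma L}_2(q)$ acting on the $N=q+1$ points of the projective line \cite{cameron}. This list rests on the classification of finite simple groups.

The projective case is the substance of the positive results. Once the row and column sums are removed, an $S_N$-invariant ensemble has two free parameters, whereas a $\PGL$-invariant one has $q-1$. The extreme ensembles are built from at most $N$ independent Gaussian variables. Their covariance has norm of order one, and elements with no common index have root-mean-square correlation asymptotic to $N^{-1/2}$ [see Section II\,B of the Supplemental Material (SM)].

Our main tool is a single number. Let $w$ be the part of $z$ with vanishing row and column sums, let $w_1,\dots,w_4$ be independent copies of it, and put
\begin{align}
\Lambda=\big\langle[\Tr(w_1^Tw_2w_3^Tw_4)]^2\big\rangle,\label{energy}
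\end{align}
where angular brackets denote the ensemble average. We show that $\Lambda$ stays bounded for the groups of Theorem 1. For the projective groups, this reduces to the near-orthogonality of two Kloosterman sums, which follows from work of Deligne and Katz \cite{deligne,katz}. The calculation is a finite-field relative of the hypergeometric evaluation of $6j$ symbols \cite{vw}; related character sums appear in Ref.~\cite{legendre}.

We then split $w$ into creation and annihilation operators, $w=L_1+L_2^*$, following Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{fock}. Combining the bound on $\Lambda$ with a multiplicity argument of the kind used by Sarnak and Xue \cite{sx}, we obtain for $\sigma=1$ the approximate factorisation
\begin{align}
1-gw+\Gamma g^2\simeq(1-gL_2^*)\,(1-\tilde\gamma g^2\Pi)\,(1-gL_1).\label{factor}
\end{align}
Here $g$ parametrises the exterior of the ellipse, and $\Pi$ is an approximate projection. The middle factor is needed for odd $q$, where the matrix can have a distinguished random direction and even the parameter $\kappa$ of Ref.~\cite{fock} need not be small. That direction acts like a hidden correlation $\tilde\gamma$. It produces no further outlier because $|\tilde\gamma|\le1+o(1)$.

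The failures in Theorem 1 can change the verdict on stability. For $q\equiv3\pmod4$, there is an admissible $\PSL$-invariant ensemble with $\Gamma=-1$ and $\gamma=r=c=0$, the parameters of an ordinary antisymmetric Gaussian matrix. For $\mu=3$ and $\sigma=4$, the outlier law would put every eigenvalue near the line $\mathrm{Re}\,\lambda=-1$. In fact, two eigenvalues have real part tending to $+1/2$ (SM Section V\,B).

To conclude, the equivalence of all positions does not by itself justify Eq.~(\ref{formula}). The equivalence of all triples of indices does, apart from one affine family, and it does so without any further bound on the remaining correlations. We have treated only Gaussian matrices. We have not settled whether the non-degeneracy assumption in Theorem 2 can be dropped, or for which of the other doubly transitive groups the bulk remains elliptic.

\bigskip
\begin{center}{\large\textbf{Supplemental Material}}\end{center}
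\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We rescale so that $\sigma=1$ and study $M=a+1=z+\mu ee^T$, where $e=N^{-1/2}(1,\dots,1)^T$. We write $V=e^\perp$, and $P$ for the projection onto $V$. Spaces are complexified when needed. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and ``w.h.p.'' means with probability tending to one. Sections II--IV assume the group condition of Theorem 1, and Section V proves that it is necessary.

\section{Structure of the admissible ensembles}

\subsection{Removing the row and column sums}

Let $\W\subset V\otimes V$ be the space of matrices whose diagonal, row sums and column sums all vanish. Orthogonal projection onto $\W$ gives a unique decomposition
\begin{align}
z_{ij}=m+\beta_i+\beta'_j+w_{ij}\quad(i\ne j),\qquad \beta,\beta'\in V,\quad w\in\W.
\end{align}
The $i$th row and column sums of $z$ are $(N-1)(m+\beta_i)-\beta'_i$ and $(N-1)(m+\beta'_i)-\beta_i$. By Eq.~(\ref{stats}), their variances tend to $1+r$ and $1+c$, and their covariance tends to $\Gamma+\gamma$. By (iii), $N^2\langle m^2\rangle\to0$.

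Double transitivity makes $V$ irreducible, so an invariant matrix on $V$ is a multiple of $P$. The vectors $u=\sqrt N\beta$ and $v=\sqrt N\beta'$ thus satisfy
\begin{align}
\langle uu^T\rangle=\frac{1+r+o(1)}{N}P,\qquad
\langle vv^T\rangle=\frac{1+c+o(1)}{N}P,\qquad
\langle uv^T\rangle=\frac{\Gamma+\gamma+o(1)}{N}P.\label{uv}
\end{align}
With respect to $\mathbb Ce\oplus V$, we have
\begin{align}
M=\begin{pmatrix}\mu&v^T\\u&w\end{pmatrix}+R,\qquad
\langle\|R\|_2^2\rangle=N(N-1)\langle m^2\rangle+\langle|\beta+\beta'|^2\rangle\to0.\label{block}
\end{align}
In particular $\langle\|M-w\|_2^2\rangle=O(1)$. Taking traces and using irreducibility again,
\begin{align}
\langle ww^T\rangle=\langle w^Tw\rangle=\sigma_N^2P,\qquad
\langle w^2\rangle=\Gamma_N\sigma_N^2P,\qquad \sigma_N\to1,\quad\Gamma_N\to\Gamma.\label{iso}
\end{align}

If the group is triply transitive, then $w$ is independent of $(u,v)$. To see this, fix $k$. The matrix $(\langle w_{ij}u_k\rangle)_{ij}$ lies in $\W$. Off the diagonal, it is constant on row $k$, on column $k$, and on the remaining positions, so it is also orthogonal to $\W$. It therefore vanishes. The same holds for $v$, and uncorrelated jointly Gaussian vectors are independent.

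\subsection{Invariant tensors with three indices}

For a doubly transitive group $G$, let $\mathcal T(G)$ be the space of invariant vectors in $V\otimes\W$. These are the invariant arrays $T_{ijk}$ with $T_{iik}=0$ whose sum over any one index vanishes. Since $T_{iji}$ and $T_{ijj}$ are constant for $i\neq j$, both must be zero. Conversely, consider an invariant array supported on distinct triples and with total sum zero. Its sum over any one index vanishes by double transitivity. Hence
\begin{align}
\dim\mathcal T(G)=\#\{\text{orbits of $G$ on ordered triples of distinct indices}\}-1.\label{dimT}
\end{align}

Under the condition of Theorem 1, and for large $N$, the group $G_N$ contains $H=A_N$ or $H=\PSL$. We use three standard facts about $H$. It is doubly transitive. It has at most two orbits on distinct triples, so $\dim\mathcal T(H)\le1$. Its non-trivial irreducible representations have dimension at least $(N-2)/2$.

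If an operator $X$ commutes with a unitary action of $H$, the eigenspaces of $X^*X$ are representations. The last fact therefore gives
\begin{align}
\big\|X|_{(\text{invariant vectors})^\perp}\big\|\le\Big(\frac{2}{N-2}\Big)^{1/p}\|X\|_p.\label{mult}
\end{align}
Let $C$ be the covariance operator of $w$, with kernel $C(ij,kl)=\langle w_{ij}w_{kl}\rangle$. Its trace is $(N-1)\sigma_N^2$, and $\W$ has no invariant vector. Taking $p=1$ shows that $\|C\|=O(1)$.

\section{The four-copy average is bounded}

In this section we prove that $\Lambda=O(1)$.

\subsection{Reformulation and the alternating group}

For any kernel $C$, put $\tilde C(ik,jl)=C(ij,kl)$. For a covariance, $\tilde C=\langle w\otimes w\rangle$, so Eq.~(\ref{energy}) reads $\Lambda=\|\tilde C\|_4^4$.

This quantity increases with $C$ in the positive semi-definite order. Indeed, adding an independent centred matrix to $w$ turns the trace in Eq.~(\ref{energy}) into a sum of sixteen uncorrelated terms, one of which is the original trace.

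If $H=A_N$, then $C$ is $S_N$-invariant, because $A_N$ is 4-transitive. The symmetric and antisymmetric parts of $\W$ are irreducible under $S_N$, with dimensions of order $N^2$. So $\|C\|=O(1/N)$, and $\Lambda\le\|\tilde C\|_2^4=\|C\|_2^4\le(\|C\|\Tr C)^2=O(1)$.

\subsection{The extreme ensembles on the projective line}

Now let $H=\PSL$ and $\bar H=\PGL$. The index of $H$ is at most two, so $C$ is bounded above by twice its average over $\bar H$. We may therefore assume that $C$ is $\bar H$-invariant, with $\Tr C=O(N)$.

The character table of $\bar H$ \cite{ps} shows that $\W=\bigoplus_\pi\W_\pi$, where $\pi$ runs once through the $q-1$ irreducible representations of dimension greater than one, other than $V$. Their characters $\chi_\pi$ are real, and their dimensions are $d_\pi\in\{q-1,q,q+1\}$. For $i\ne j$ and $k\ne l$, the projection onto $\W_\pi$ has kernel
\begin{align}
P_\pi(ij,kl)=\frac{d_\pi}{|\bar H|}\sum_{h:\ h(k)=i,\ h(l)=j}\chi_\pi(h),\qquad|\bar H|=q^3-q.\label{proj}
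\end{align}
Thus $C=\sum_\pi c_\pi P_\pi$, with $c_\pi\ge0$ and $\sum_\pi c_\pi=O(1)$. By the triangle inequality, it suffices to bound $\|\tilde P_\pi\|_4$ uniformly in $\pi$.

Transposition commutes with $\bar H$, so it acts on $\W_\pi$ by a sign. Consequently $|P_\pi(ij,ji)|=P_\pi(ij,ij)=d_\pi/[N(N-1)]$. Entries with exactly one shared index are $O(q^{-2})$, by triple transitivity and the vanishing of row and column sums.

The extreme ensembles of the main text are $z=w$ with $C=(N-1)P_\pi/d_\pi$. The squares of all their correlation coefficients add up to $N^2\|C\|_2^2\sim N^3$, of which pairs with a shared index contribute only $O(N^2)$. This gives the stated root-mean-square value $N^{-1/2}$.

The operator $\tilde P_\pi$ commutes with $\bar H$ and is supported on $V\otimes V\cong\mathbb C\oplus V\oplus\bigoplus_{\pi'}\W_{\pi'}$. It is therefore a scalar on each summand. The first two summands consist of the matrices $P\Delta P$, with $\Delta$ scalar or traceless diagonal. On these, the quadratic form of $\tilde P_\pi$ equals $\sum_{i\ne j}\Delta_{ii}\Delta_{jj}\,d_\pi/[N(N-1)]$, so the two scalars are $O(1)$ and $O(1/q)$ respectively. The scalar on $\W_{\pi'}$ is
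\begin{align}
\epsilon_{\pi\pi'}=\frac1{d_{\pi'}}\sum_{ijkl}P_\pi(ij,kl)\,P_{\pi'}(ik,jl).\label{sixj}
\end{align}
We shall show that $\epsilon_{\pi\pi'}=O(q^{-1/2})$. Since $\dim\W<q^2$, this gives $\|\tilde P_\pi\|_4^4=O(1)$, as required.

\subsection{Reduction to a sum over cross-ratios}

In a non-zero term of Eq.~(\ref{sixj}), the only possible coincidences are $i=l$ and $j=k$. By the entry bounds above, such terms contribute $O(1/q)$. The distinct quadruples form orbits of size $|\bar H|$, labelled by
\begin{align}
s=\frac{(i-k)(j-l)}{(i-j)(k-l)}\in\F_q\setminus\{0,1\}.
\end{align}
Exchanging $j$ and $k$ replaces $s$ by $1/s$.

We need the character table in the following form. To each $\pi$ is attached an algebra $K$, equal to $\F_q\times\F_q$ or $\F_{q^2}$, and a \emph{non-trivial} character $\alpha$ of $K^\times/\F_q^\times$. Writing $\Tr$ and $\Nm$ for the trace and norm of $K$, put
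\begin{align}
n_\alpha(b)=\sum_{y\in K:\ \Tr y=1,\ \Nm y=b}\alpha(y),\qquad b\in\F_q^\times.
\end{align}
For $h\ne1$ of non-zero trace, $\chi_\pi(h)=\pm n_\alpha(\det h/(\Tr h)^2)$, with a sign that depends only on $\pi$. There is one exception, for odd $q$: if $d_\pi=q$, the quadratic character of $\det h$ must be subtracted. We use the subscript $1$ for the trivial character on $K=\F_q\times\F_q$. Thus $n_1(b)$ counts the solutions of $t/(1+t)^2=b$.

Take the representative $(i,j,k,l)=(1-1/s,\,1,\,\infty,\,0)$. At the cost of the transposition sign, we may sum in Eq.~(\ref{proj}) over the elements with $h(k)=j$ and $h(l)=i$. These are
\begin{align}
h_t=\begin{pmatrix}t&1-1/s\\t&1\end{pmatrix},\qquad t\in\F_q^\times,\qquad \det h_t=t/s,\qquad\Tr h_t=1+t.
\end{align}
The term $t=-1$ is $O(1)$, and the quadratic character of $\det h_t$ sums to zero over $t$. In every case, therefore,
\begin{align}
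P_\pi(ij,kl)=\pm\frac{d_\pi}{|\bar H|}\big[F_\alpha(s)+O(1)\big],\qquad F_\alpha(s)=\sum_{b\neq0}n_1(b)\,n_\alpha(b/s).
\end{align}
With $(K',\alpha')$ attached to $\pi'$, we obtain
\begin{align}
\epsilon_{\pi\pi'}=\pm\frac{d_\pi}{|\bar H|}\sum_{s\ne0,1}\big[F_\alpha(s)+O(1)\big]\big[F_{\alpha'}(1/s)+O(1)\big]+O(1/q).\label{crsum}
\end{align}

\subsection{Cancellation in the sum}

For a character $\psi$ of $\F_q^\times$, let $J_\alpha(\psi)=\sum_bn_\alpha(b)\psi(b)$. Then
\begin{align}
\hat F_\alpha(\psi):=\sum_{s\neq0}F_\alpha(s)\overline{\psi(s)}=J_\alpha(\psi)\overline{J_1(\psi)}.
\end{align}
Fix a non-trivial additive character $\varphi$ of $\F_q$. The Gauss sum $\mathcal G_\alpha(\psi)=\sum_{y\in K^\times}\alpha(y)\psi(\Nm y)\varphi(\Tr y)$ has modulus at most $q$.

If $\psi^2\ne1$, group the terms of $\mathcal G_\alpha$ into cosets of $\F_q^\times$. The coset of trace zero contributes nothing, and the others give $\mathcal G_\alpha(\psi)=J_\alpha(\psi)\sum_{t\neq0}\psi^2(t)\varphi(t)$. The last sum has modulus $\sqrt q$, so
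\begin{align}
\hat F_\alpha(\psi)=q^{-1}\mathcal G_\alpha(\psi)\overline{\mathcal G_1(\psi)}.\label{gauss}
\end{align}
If $\psi^2=1$, then $J_\alpha(\psi)$ is the sum of the character $\alpha\cdot(\psi\circ\Nm)$ over all but one element of $K^\times/\F_q^\times$. Its modulus is at most $q$, and is $1$ when that character is non-trivial. This gives $|J_\alpha(\psi)|=1$ for trivial $\psi$, and $|J_1(\psi)|=1$ for quadratic $\psi$.

Hence $|\hat F_\alpha(\psi)|\le q$ for every $\psi$. By Parseval's identity and Cauchy--Schwarz, $\sum_s|F_\alpha(s)|\le q^{3/2}$. Also, $F_\alpha(1)$ is the sum of $\alpha(y)n_1(\Nm y)$ over $y\in K^\times$ of trace one. The factor $n_1(\Nm y)$ is constant ($2$ or $0$) except at the single possible scalar $y$, so $F_\alpha(1)=O(1+|J_\alpha(1)|)=O(1)$.

Up to an error $O(q^{3/2})$, the sum in Eq.~(\ref{crsum}) is therefore
\begin{align}
\sum_{s\ne0}F_\alpha(s)F_{\alpha'}(1/s)=\frac1{q-1}\sum_\psi\hat F_\alpha(\psi)\hat F_{\alpha'}(\psi)
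=\frac1{q^2}\sum_{b\ne0}\Kl_{\alpha\alpha'}(b)\overline{\Kl_{11}(b)}+O(q).\label{parseval}
\end{align}
We used Eq.~(\ref{gauss}), put the at most two characters with $\psi^2=1$ into the error, and introduced the function whose multiplicative Fourier transform is $\mathcal G_\alpha\mathcal G_{\alpha'}$:
\begin{align}
\Kl_{\alpha\alpha'}(b)=\sum_{(y,y')\in K\times K':\ \Nm y\,\Nm y'=b}\alpha(y)\alpha'(y')\,\varphi(\Tr y+\Tr y').
\end{align}

This is the Kloosterman sum of the \'etale algebra $K\times K'$, which has degree four. We quote the following facts \cite[Theorems 4.1.1, 7.4.1 and 8.8.5]{katz}.
\begin{itemize}
\item Up to sign, it is the trace function of a lisse sheaf on $\mathbb G_m$ of rank 4, pure of weight 3.
\item At infinity all breaks equal $1/4$, and the sheaf is geometrically irreducible.
\item At zero the sheaf is tame. The characters of its local monodromy are the four components of $\alpha\times\alpha'$, composed with the norm from a splitting extension.
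\end{itemize}

That norm is surjective and $\alpha\ne1$. So the monodromy of $\Kl_{\alpha\alpha'}$ at zero is not unipotent, whereas that of $\Kl_{11}$ is. The two sheaves are not geometrically isomorphic, and the tensor product of the first with the dual of the second has $H_c^0=H_c^2=0$. Its Swan conductors are $0$ at zero and at most $16/4$ at infinity. The Euler--Poincar\'e formula gives $\dim H_c^1\le4$.

By Deligne's theorem \cite{deligne}, the Frobenius eigenvalues on $H_c^1$ have modulus at most $q^{7/2}$. The sum over $b$ in Eq.~(\ref{parseval}) is thus at most $4q^{7/2}$ in modulus. Equation~(\ref{crsum}) now gives $\epsilon_{\pi\pi'}=O(q^{-1/2})$, and so $\Lambda=O(1)$.

\section{Locating the outlier eigenvalues}

\subsection{Creation and annihilation operators}

Let $\{f_\nu\}$ be a real orthonormal basis of $\W$, and write $w=\sum_\nu\xi_\nu A_\nu$, with $A_\nu=C^{1/2}f_\nu$ and independent standard Gaussians $\xi_\nu$. On polynomials in $\xi$, with the Gaussian inner product, put $b_\nu=\partial/\partial\xi_\nu$. Then $\xi_\nu=b_\nu+b_\nu^*$ and $b_\nu b_{\nu'}^*=\delta_{\nu\nu'}+b_{\nu'}^*b_\nu$. Multiplication by $w$ on $V$-valued polynomials is
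\begin{align}
w=L_1+L_2^*,\qquad L_s=\sum_\nu A^{(s)}_\nu\otimes b_\nu^*,\qquad A_\nu^{(1)}=A_\nu,\quad A_\nu^{(2)}=A_\nu^T.
\end{align}

For a block operator $X=\sum X_{\nu'\nu}\otimes f_{\nu'}f_\nu^T$, write $[X]=\sum X_{\nu'\nu}\otimes b_{\nu'}^*b_\nu$. Identify the Hermite polynomials of degree $n$ with symmetric tensors in $\W^{\otimes n}$. There, $[X]$ is a sum of $n$ copies of $X$, one for each tensor factor, so its norm is at most $n\|X\|$. The commutation relation gives
\begin{align}
L_s^*L_t=\sum_\nu A_\nu^{(s)T}A_\nu^{(t)}+[X_{st}],\qquad
X_{st}=\sum_{\nu\nu'}A_\nu^{(s)T}A_{\nu'}^{(t)}\otimes f_{\nu'}f_\nu^T.\label{ccr}
\end{align}
The first term is given by Eq.~(\ref{iso}). For symmetric $w$, the largest eigenvalue of $X_{st}$ is the parameter $\kappa^2$ of Ref.~\cite{fock}.

We write $X\simeq Y$ if, for each fixed $B$, the norm of $X-Y$ on polynomials of degree at most $B\log^2N$ tends to zero. Norm bounds for operators on polynomials are meant on these same spaces. The operators below are bounded there and change the degree by at most one, so any fixed number of such relations can be multiplied together.

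\subsection{The exchange term and the hidden direction}

We first claim that $\|X_{st}\|_4^4\le\Lambda$. Let $x_1,x_3$ be copies of $\sum\xi_\nu A_\nu^{(s)T}$ and let $y_2,y_4$ be copies of $\sum\xi_\nu A_\nu^{(t)}$, all independent. Put $Y=x_1^Tx_3$ and $Z=y_2y_4^T$. Expanding the blocks gives
\begin{align}
\Tr(X_{st}^*X_{st})^2=\langle\Tr YZY^TZ^T\rangle=\sum_{ijkl}\langle Y_{ij}Y_{lk}\rangle\langle Z_{jk}Z_{il}\rangle.
\end{align}
With $Y'$ an independent copy of $Y$, we have $\sum\langle Y_{ij}Y_{lk}\rangle^2=\langle(\Tr YY'^T)^2\rangle=\Lambda$, and likewise for $Z$. Cauchy--Schwarz proves the claim.

The operator $X_{st}$ commutes with $H$ on $V\otimes\W$. By Eq.~(\ref{mult}), its norm on the complement of $\mathcal T(H)$ is $O(N^{-1/4})$. If $\mathcal T(H)=0$, then $[X_{st}]\simeq0$, and we set $\Pi=0$ and $\gamma_{st}=0$.

Otherwise, $\mathcal T(H)$ is spanned by a real unit vector $T$. By Schur's lemma, $T=(N-1)^{-1/2}\sum_{p=1}^{N-1}x_p\otimes f_p$, where the $x_p$ are an orthonormal basis of $V$ and the $f_p$ are orthonormal. We take the $f_p$ as the first elements of our basis of $\W$. The eigenvalue of $X_{st}$ on $T$ is
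\begin{align}
\gamma_{st}=\frac1{N-1}\sum_{pp'}\big(A_p^{(s)}x_{p'}\big)\cdot\big(A_{p'}^{(t)}x_p\big),\qquad
|\gamma_{st}|\le\frac{\Tr C}{N-1}=1+o(1),\label{hidden}
\end{align}
by Cauchy--Schwarz. Equality holds if $T$ is a totally symmetric array and $C$ is supported on the span of the $f_p$. This can happen for $q\equiv1\pmod4$.

We therefore have $[X_{st}]\simeq\gamma_{st}\Pi$, where
\begin{align}
\Pi=[TT^T]=DD^*,\qquad D=(N-1)^{-1/2}\sum_px_p\otimes b_p^*.
\end{align}
Since $D^*D=1+(N-1)^{-1}\sum_pb_p^*b_p\simeq1$, the norm of $\Pi$ is at most $1+o(1)$. Furthermore,
\begin{align}
\sqrt{N-1}\,D^*L_s=\sum_px_p^TA_p^{(s)}+\sum_{p\nu}x_p^TA_\nu^{(s)}\otimes b_\nu^*b_p.
\end{align}
The first term is an invariant linear form on $V$, so it vanishes. The second is $[X]$, where $X$ sends $\sum_\nu y_\nu\otimes f_\nu$ to the vector of inner products of the $A_\nu^{(s)}$ with the matrix $\sum_px_py_p^T$. Thus $\|X\|\le\|C\|^{1/2}=O(1)$, and $D^*L_s\simeq0$.

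In both cases, with $\tilde\gamma=\gamma_{21}$, we have shown that
\begin{align}
L_s^*L_s\simeq1+\gamma_{ss}\Pi,\qquad L_2^*L_1\simeq\Gamma+\tilde\gamma\Pi,\qquad\Pi L_s\simeq0,\qquad L_s^*\Pi\simeq0.\label{relations}
\end{align}

\subsection{Bounds on Chebyshev polynomials of the matrix}

Multiplying out the right-hand side of Eq.~(\ref{factor}) and using Eq.~(\ref{relations}) proves that factorisation, coefficient by coefficient in $g$. Define polynomials $U_k$ by $\sum_kg^kU_k(x)=(1-gx+\Gamma g^2)^{-1}$. Inverting Eq.~(\ref{factor}) as a formal power series gives, for each fixed $k$,
\begin{align}
U_k(w)\simeq\sum_{i+2j+l=k}L_1^i\,(\tilde\gamma\Pi)^j\,(L_2^*)^l.\label{normal}
\end{align}
Equation~(\ref{relations}) also gives $(L_s^*)^iL_s^i\simeq L_s^*L_s$ for $i\ge1$, so $L_s^i$ has norm at most $\sqrt2+o(1)$. Hence $U_k(w)$ and its adjoint have norm at most $2(k+1)^2+o(1)$ as operators on polynomials.

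Apply these operators alternately to a basis of constant vectors. With $p=\lceil\log^2N\rceil$, we get $\langle\Tr[U_k(w)^TU_k(w)]^p\rangle\le N[2(k+1)^2+o(1)]^{2p}$. Markov's inequality then bounds the random matrix itself:
\begin{align}
\|U_k(w)\|\le3(k+1)^2\quad\text{w.h.p., for each fixed $k$.}\label{cheb}
\end{align}

For $k\ge1$, each term of Eq.~(\ref{normal}) either annihilates constants or has range orthogonal to them. So $\|\langle U_k(w)\rangle\|\to0$. The Gaussian Poincar\'e inequality bounds the variance of $N^{-1}\Tr U_k(w)$ by $\|C\|N^{-2}\langle\|U_k'(w)\|_2^2\rangle=O(1/N)$. Thus, in probability,
\begin{align}
N^{-1}\Tr U_k(w)\to\delta_{k0},\qquad v^TU_k(w)u\to(\Gamma+\gamma)\delta_{k0}.\label{traces}
\end{align}
For the second limit, condition on $w$, which is independent of $(u,v)$. By Eq.~(\ref{uv}), the conditional mean is $[\Gamma+\gamma+o(1)]N^{-1}\Tr U_k(w)$, and the conditional variance is $O(\|U_k(w)\|^2/N)$.

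\subsection{The equation for the outliers}

Fix $g_0<1$ and let $Q(g)=1-gw+\Gamma g^2$, acting on $V$. The recurrence for the $U_k$ gives
\begin{align}
Q(g)\sum_{k<n}g^kU_k(w)=1-g^nU_n(w)+\Gamma g^{n+1}U_{n-1}(w).
\end{align}
Take $n$ large and fixed. By Eq.~(\ref{cheb}), w.h.p.\ $Q(g)$ is invertible throughout $|g|\le g_0$. Its inverse is uniformly bounded and lies within $O(n^2g_0^n)$ of $\sum_{k<n}g^kU_k(w)$. Letting $N\to\infty$ and then $n\to\infty$, Eq.~(\ref{traces}) shows that $v^TQ(g)^{-1}u\to\Gamma+\gamma$ in probability, uniformly on this disc.

The remainder $R$ in Eq.~(\ref{block}) changes each block by $o(1)$ in norm. So the lower right block of $1-gM+\Gamma g^2$ is also invertible on the disc w.h.p., and its Schur complement converges uniformly, in probability, to
\begin{align}
1-\mu g+\Gamma g^2-g^2(\Gamma+\gamma)=1-\mu g-\gamma g^2=(1-\theta_+g)(1-\theta_-g).
\end{align}
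The map $g\mapsto-1+1/g+\Gamma g$ takes the punctured unit disc conformally onto the complement of $E$. It sends the zeros of $\det(1-gM+\Gamma g^2)$ there to the eigenvalues of $a$ outside $E$, with multiplicity. Rouch\'e's theorem, with $g_0$ close to one, now gives the outlier law. This proves the ``if'' part of Theorem 1.

\section{The bulk of the spectrum}

By Eqs.~(\ref{block}) and (\ref{cheb}), $\|M\|$ is bounded w.h.p. Since $\|M-w\|_2=O(1)$, Eq.~(\ref{traces}) gives $N^{-1}\Tr U_k(M)\to\delta_{k0}$. If $|\Gamma|=1$, all but at most two eigenvalues approach a segment, on which these moments characterise the semicircle law. This proves Theorem 2 in that case.

Now let $|\Gamma|<1$ and fix $\lambda\ne0$. We use Girko's Hermitisation, with a regularisation in the spirit of Ref.~\cite{gwz}.

\subsection{Comparison of regularised potentials}

For a real $N\times N$ matrix $x$, define
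\begin{align}
\Phi_\eta(x)=\frac1{2N}\log\det[(x-\lambda)(x-\lambda)^*+\eta^2]
=\frac1{2N}\log\left|\det\begin{pmatrix}-i\eta&x-\lambda\\(x-\lambda)^*&-i\eta\end{pmatrix}\right|.
\end{align}
The inverse of the block matrix has norm at most $1/\eta$. So $\Phi_\eta$ has Lipschitz constant at most $1/(\eta\sqrt N)$ for $\|\cdot\|_2$. Its second derivative in a direction $x'$ is a sum of four terms $-(2N)^{-1}\mathrm{Re}\Tr(B_1x'^{(s)}B_2x'^{(t)})$, with $\|B_i\|_2\le\sqrt N/\eta$. As before, the superscript indicates an optional transposition.

Let $y$ be the ordinary elliptic Gaussian matrix on $V$, extended by zero on $e$. In an orthonormal basis of $V$, its covariance is $\sigma_N^2(\delta_{ik}\delta_{jl}+\Gamma_N\delta_{il}\delta_{jk})/(N-1)$.

Each map $B\mapsto\langle w^{(s)}Bw^{(t)}\rangle$ commutes with $H$ and has Schatten 4-norm at most $\Lambda^{1/4}$. For $s\ne t$ this is the identity $\Lambda=\|\tilde C\|_4^4$. For $s=t$, the fourth power of the norm is $\langle\Tr(w_1^Tw_2w_3^Tw_4)\Tr(w_1w_2^Tw_3w_4^T)\rangle\le\Lambda$.

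The only invariant direction in $V\otimes V$ is $P$. By Eqs.~(\ref{iso}) and (\ref{mult}), these maps therefore differ from those for $y$ by $O(N^{-1/4})$, as operators for the norm $\|\cdot\|_2$. Gaussian interpolation along $\sqrt t\,w+\sqrt{1-t}\,y$ gives
\begin{align}
|\langle\Phi_\eta(w)\rangle-\langle\Phi_\eta(y)\rangle|=O(N^{-1/4}\eta^{-2}).
\end{align}
The Lipschitz bound, the Poincar\'e inequality and Eq.~(\ref{block}) show that the fluctuations, and the cost of replacing $w$ by $M$, are $O(N^{-1/2}\eta^{-1})$. With $\eta_N=N^{-1/10}$,
\begin{align}
\langle|\Phi_\eta(M)-\Phi_\eta(y)|\rangle=O(N^{-1/20})\qquad\text{for }\eta\in\{\eta_N,2\eta_N\}.\label{compare}
\end{align}

Two known facts determine $\Phi_\eta(y)$. First, $y$ converges in $*$-moments to an elliptic element, whose Brown measure is uniform on $E+1$ \cite{bl}. As $N\to\infty$ and then $\eta\to0$, $\Phi_\eta(y)$ therefore tends to the logarithmic potential $\Phi(\lambda)$ of that measure.

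Second, since $|\Gamma|<1$, the matrix $y$ has an independent summand with i.i.d.\ elements of variance of order $1/N$. There is then a constant $c_0>0$ such that, w.h.p., the $k$th smallest singular value of $y-\lambda$ is at least $c_0k/N$ for all $k\ge N^{1-c_0}$ \cite[Lemma 4.11]{bc}. Summing over the singular values gives
\begin{align}
0\le\Phi_\eta(y)-\Phi_{\eta_N}(y)=O(\eta+N^{-c_0}\log N),\qquad\eta_N\le\eta\le1.
\end{align}
Together with Eq.~(\ref{compare}), these facts show that, in probability,
\begin{align}
\Phi_{\eta_N}(M)\to\Phi(\lambda),\qquad[\Phi_{2\eta_N}(M)-\Phi_{\eta_N}(M)]\log N\to0.\label{twoscale}
\end{align}

\subsection{Removing the regularisation}

Non-degeneracy lets us write $z=z'+N^{-A/2}\zeta$, where the off-diagonal elements of $\zeta$ are independent standard Gaussians, independent of $z'$. Let $d_i$ be the distance of row $i$ of $M-\lambda$ from the span of the others. Let $\mathbf n$ be a unit vector orthogonal to those other rows, chosen as a function of them.

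If the part of $\mathbf n$ outside coordinate $i$ has norm at most $1/N$, then $d_i\ge|\lambda|/2$ for large $N$, on the event that $\|M\|$ is bounded. Otherwise, the inner product of row $i$ with $\mathbf n$ has a real or imaginary part that is conditionally Gaussian with variance at least $N^{-A-2}/2$. Then $d_i\le N^{-A/2-3}$ has probability $O(N^{-2})$.

Since $\|(M-\lambda)^{-1}\|_2^2=\sum_id_i^{-2}$, w.h.p.\ every singular value $s$ of $M-\lambda$ is at least $N^{-A/2-4}$. For such $s$,
\begin{align}
\log\Big(1+\frac{\eta_N^2}{s^2}\Big)\le O(\log N)\,\log\Big(1+\frac{3\eta_N^2}{s^2+\eta_N^2}\Big),
\end{align}
as one sees by treating $s\ge\eta_N$ and $s<\eta_N$ separately. Summing and using Eq.~(\ref{twoscale}) gives $N^{-1}\log|\det(M-\lambda)|\to\Phi(\lambda)$ in probability, for every $\lambda\ne0$. As $\|M\|$ is bounded w.h.p., convergence of the logarithmic potentials implies convergence of the eigenvalue distribution \cite{tv}. This proves Theorem 2.

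\section{Constructing ensembles that violate the outlier law}

Suppose that the group condition of Theorem 1 fails for infinitely many $N$. It is enough to construct a violation along a subsequence. The other sizes can be filled with an $S_N$-invariant ensemble that has the same limiting parameters. For Section V\,A this is the isotropic Gaussian law on the symmetric part of $\W$. For Section V\,B it is an ordinary symmetric or antisymmetric Gaussian matrix with zero diagonal.

\subsection{The affine group}

Label the indices by $\F_2^d$. Take independent standard Gaussians $\xi_x$ for $x\ne0$, with sample mean $\bar\xi$, and set
\begin{align}
z_{ij}=N^{-1/2}(\xi_{i+j}-\bar\xi),\qquad i\ne j.
\end{align}
The law is invariant under $\AGL$, and the row sums vanish. The ensemble is admissible, with $\sigma=\Gamma=1$ and $\gamma=r=c=-1$.

The characters of $\F_2^d$ are eigenvectors of $z$. The eigenvalues belonging to non-trivial characters $\chi,\chi'$ have covariance $\delta_{\chi\chi'}-1/(N-1)$. They are thus distributed as $N-1$ independent standard Gaussians minus their sample mean. The largest grows like $\sqrt{2\log N}$, which contradicts the outlier law at $\mu=0$.

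\subsection{Groups that are not triply transitive}

By Eq.~(\ref{dimT}), $\mathcal T(G_N)\ne0$. The group $S_3$ acts on this space by permuting the three indices. Choose a real $T$ in an irreducible subrepresentation, such that
\begin{align}
T_{jik}=\Gamma\,T_{ijk},\qquad\Gamma=\pm1,\qquad\sum_{ijk}T_{ijk}^2=N.
\end{align}
Put $\tau=N^{-1}\sum T_{ijk}T_{ikj}$. If the subrepresentation has dimension one, then $\tau=\pm1$. If it has dimension two, the transpositions act as reflections in lines $60^\circ$ apart, and $\tau=\pm1/2$. In particular, $\tau\neq0$. Pass to a subsequence on which $\Gamma$ and $\tau$ are constant.

With $\xi$ a standard Gaussian vector in $V$, define
\begin{align}
z_{ij}=w_{ij}+\frac{\xi_i+\Gamma\xi_j}{N}\quad(i\ne j),\qquad w_{ij}=\sum_kT_{ijk}\xi_k.\label{counter}
\end{align}
Then $z^T=\Gamma z$, $m=0$, $u=\xi/\sqrt N$ and $v=\Gamma u$. The ensemble is admissible with $\sigma=1$, and its row and column sums show that $\gamma=r=c=0$.

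Suppose that it obeys the outlier law. Since $z$ is normal, the case $\mu=0$ gives $\|z\|\le3$ w.h.p. For each $\mu>5$, the matrix $M$ has an eigenvalue $\lambda_N\to\mu+\Gamma/\mu$, and this satisfies $e^T(\lambda_N-z)^{-1}e=1/\mu$.

The functions $e^T(\lambda-z)^{-1}e$ are w.h.p.\ holomorphic and uniformly bounded on $|\lambda|>4$. By Vitali's theorem, applied along almost surely convergent subsequences, they converge in probability to the inverse of $g\mapsto1/g+\Gamma g$. This inverse is $\lambda^{-1}+\Gamma\lambda^{-3}+2\lambda^{-5}+\cdots$, so $e^Tz^4e\to2$.

On the other hand, Eq.~(\ref{block}) gives $z^2e=wu+\Gamma|u|^2e+o(1)$. Hence $e^Tz^4e=|z^2e|^2=|wu|^2+1+o(1)$, and so $|wu|^2\to1$ in probability. But Wick's theorem gives
\begin{align}
\langle|wu|^2\rangle=\frac1N\sum_{ijk}T_{ijk}(T_{ijk}+T_{ikj})=1+\tau.
\end{align}
The vector $wu$ is quadratic in Gaussian variables, so hypercontractivity bounds its fourth moment, and $|wu|^2$ is uniformly integrable. This forces $\tau=0$, a contradiction. The proof of Theorem 1 is complete.

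Finally, we verify the example in the main text. Let $q\equiv3\pmod4$. Represent the points of the projective line by vectors in $\F_q^2$, and write $[ij]$ for the determinant of two of them. Take $T_{ijk}$ proportional to the quadratic character of $[ij][jk][ki]$. This array is well defined, $\PSL$-invariant and totally antisymmetric.

In Eq.~(\ref{counter}) we then have $\Gamma=-1$ and $wu=w^Tu=0$. Up to the remainder $R$, the matrix $M$ is the direct sum of an antisymmetric matrix and the block
\begin{align}
\begin{pmatrix}\mu&-|u|\\|u|&0\end{pmatrix}
\end{align}
on the span of $e$ and $u$. Restoring $\sigma$, we find that for $\mu\neq0$ two eigenvalues of $a$ converge to $-1+\frac12\big(\mu\pm\sqrt{\mu^2-4\sigma^2}\big)$. For $\mu=3$ and $\sigma=4$, their real part is $1/2$.

\end{document}
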